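\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{Pair rationality and top trading cycles on the single-dipped domain: a proof without induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EY2026b} prove that, when preferences are strict and single-dipped along a common order, individual rationality and pair rationality characterize top trading cycles (TTC). Their proof follows the TTC algorithm round by round. This note gives a direct proof. Superimpose any two allocations that satisfy the axioms. Each connected component of the resulting graph is a single agent or a pair who swap in both, so the allocations are equal. This uniqueness argument uses no induction, no reduced markets, and no description of the algorithm.
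\end{abstract}

\section{Introduction}

In the object reallocation problem of \citet{SS1974}, top trading cycles (TTC) is characterized on the domain of all strict preferences by strategy-proofness, individual rationality (IR), and pair rationality (PR) \citep{EY2026a}. In a companion paper, \citet[Theorem 1]{EY2026b} find that IR and PR alone suffice if the strict preferences are single-dipped along a common order of the objects.

Their proof, the only one we know of, is an induction on the rounds of TTC. It lists the cycles that can form in the first round and shows that the axioms force them. It then deletes those cycles, observes that the axioms and the preference restriction pass to the reduced market, and repeats.

We prove the same result (\autoref{thm:main}) by comparing two arbitrary allocations that satisfy the axioms. Link the agents who trade with each other in either allocation, and look at the two extreme members of a connected group. Each of them trades, so neither likes her own object best among those of the group. Each therefore likes the other's best, and PR makes them swap in both allocations. Hence they are the whole group. The original proof is already short, and the gain is in logical structure. Our argument applies to every group directly, so the list of possible cycles, the reduced markets, and the induction all disappear. The algorithm is needed only for the standard check that TTC satisfies the axioms, which we include.

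The ingredients have earlier sources. We share two steps with \citet{EY2026b}: a single-dipped agent's favorite object in any set is an extreme one, and PR forces mutual favorites to swap. The first is basic to the work on this domain by \citet{Tamura2023}, \citet{HZ2024}, and \citet{DIN2026}, who characterize TTC using efficiency and incentive axioms. The second has a counterpart in the roommate problem, where \citet{Alcalde1995} obtains a unique stable matching when every group contains mutual favorites. Examining the components of two superimposed matchings is a classical device \citep{Berge1957}, also used for stable matchings \citep[e.g.,][]{EK2000}. Our contribution is to use that device in place of the induction.

\section{Model}

We use the notation of \citet{EY2026b}. The agents are $N=\{1,\ldots,n\}$, and agent $i$ is endowed with object $o_i$. The objects lie on a line in the order $o_1<\cdots<o_n$. For $S\subseteq N$, write $O_S=\{o_i:i\in S\}$. Agent $i$ has a strict ranking $P_i$ of $O_N$, and $x\,R_i\,y$ stands for ``$x\,P_i\,y$ or $x=y$.''

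The ranking $P_i$ is \emph{single-dipped} if there is an index $d$ such that $o_j\,P_i\,o_k$ whenever $j<k\le d$ or $d\le k<j$. In that case, for every nonempty $S\subseteq N$,
\begin{equation}\label{eq:ends}
\text{agent $i$'s favorite object in $O_S$ is $o_{\min S}$ or $o_{\max S}$.}
\end{equation}
Indeed, if $\min S<k<\max S$, then $o_k$ is worse than $o_{\min S}$ when $k\le d$, and worse than $o_{\max S}$ when $k\ge d$. The \emph{single-dipped domain} consists of the profiles $P=(P_i)_{i\in N}$ of such rankings.

An \emph{allocation} is a bijection $\mu:N\to O_N$, and a \emph{rule} chooses an allocation for each profile in its domain. At a given profile, $\mu$ satisfies
\begin{itemize}
\item \emph{individual rationality (IR)} if $\mu(i)\,R_i\,o_i$ for all $i$;
\item \emph{pair rationality (PR)} if no two distinct agents $i,j$ have both $o_j\,P_i\,\mu(i)$ and $o_i\,R_j\,\mu(j)$.
\end{itemize}
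A rule satisfies an axiom if all the allocations it chooses do.

The rule \emph{TTC} works in rounds until no agent is left. In a round, every agent still present points to the owner of the best object, by her ranking, that is still present. Every agent on a cycle, including a cycle of length one, receives that object, and these agents leave together with their endowments.

\section{Results}

\begin{theorem}[\citealp{EY2026b}]\label{thm:main}
At every profile of strict single-dipped preferences, exactly one allocation satisfies IR and PR, namely the TTC allocation. Thus, a rule on the single-dipped domain satisfies IR and PR if and only if it is TTC.
\end{theorem}

\begin{proof}
Fix a single-dipped profile.

\medskip
\noindent\textbf{TTC satisfies the axioms.}\footnote{This part is the usual argument that the TTC allocation is in the core \citep{SS1974,RP1977}, applied to coalitions of one or two agents.}
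Let $\tau$ be the TTC allocation and $t(i)$ the round in which $i$ leaves. By construction, $o_j\,P_i\,\tau(i)$ implies $t(j)<t(i)$, and $o_j=\tau(i)$ implies $t(j)=t(i)$. A violation of IR would give $t(i)<t(i)$, and a violation of PR would give $t(j)<t(i)\le t(j)$.

\medskip
\noindent\textbf{At most one allocation does.}
Let $\mu$ and $\nu$ satisfy IR and PR. Link two distinct agents if one receives the other's endowment under $\mu$ or under $\nu$. An agent with no link keeps her endowment under both. Let $S$ be the connected component of any other agent, and put $a=\min S$ and $b=\max S$, so that $a<b$. Both allocations give the members of $S$ objects in $O_S$.

Since $a$ has a link, one of the allocations gives her an object in $O_S$ other than $o_a$, and by IR she prefers it to $o_a$. By \eqref{eq:ends}, her favorite in $O_S$ is therefore $o_b$. Symmetrically, $b$'s favorite in $O_S$ is $o_a$. Hence $o_b\,R_a\,\mu(a)$ and $o_a\,R_b\,\mu(b)$, and PR allows neither comparison to be strict. So $a$ and $b$ swap endowments under $\mu$, and likewise under $\nu$. They are then linked only to each other, so $S=\{a,b\}$ and the allocations agree on $S$. Thus $\mu=\nu$.
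\end{proof}

The round-by-round proof starts from the fact that, on the single-dipped domain, no TTC cycle has more than two agents. Here that fact is a by-product, obtained by taking $\mu=\nu=\tau$.

\end{document}
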